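\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\Pol}{\mathcal{P}_{n-2}}

\title{$T$-optimal designs for two polynomial models:\\ a short derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the optimal discrimination between polynomial regression models of degree $n-2$ and $n$. Dette, Melas and Shpilev [\textit{Ann.\ Statist.} \textbf{40} (2012) 188--205] found all $T$-optimal designs when the ratio of the coefficients of $x^{n-1}$ and $x^n$ is at most $n\tan^2(\pi/2n)$ in absolute value, and thereby settled a conjecture of Atkinson. We give a short, self-contained proof of their complete result. When the ratio is zero, the differential equation of the Chebyshev polynomial expresses each interior weight through the two boundary weights, and this one formula lists all optimal designs. When it is not zero, a change of variable leads to the same problem on a shorter interval, which supports exactly one design of the list.
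\end{abstract}

\section{Introduction}

An experimenter who has to choose between two regression models should take observations where the difference between them is easiest to detect. The $T$-optimality criterion of \citet{AF75} makes this requirement precise. It leads to a maximin problem, for which few explicit solutions are known. \citet{DT09} studied the problem by means of uniform approximation and found a one-parameter family of optimal designs for a linear and a cubic model. \citet{A10} computed optimal designs for polynomials of degree $n-2$ and $n\le 6$, with no term $x^{n-1}$ in the larger model, and conjectured that the support points are always of the form $\cos(i\pi/n)$.

The conjecture was proved by \citet{DMS12}, who described all optimal designs in this case. They also found the unique optimal design when the coefficient of $x^{n-1}$ is nonzero but small. Their argument starts from the characterization theorems of \citet{DT09} and from the solution of a best approximation problem. The proposed weights are then verified by trigonometric summation, with cases depending on parities. Other solutions are excluded by a rank argument in the first theorem and by a determinant argument in the second. We know of no other proof of the full result. The later work of \citet{DMS15} on Fourier regression quotes the same trigonometric identities, while the canonical moment calculation of \citet{DMS13} deals with robust criteria and symmetric designs.

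The aim of this paper is to derive both theorems of \citet{DMS12} from two observations. First, the linear equations for the weights appear in solved form if they are written in the Lagrange basis of the \emph{interior} extremal points of the Chebyshev polynomial. Second, the theorem for a nonzero coefficient is a corollary of the theorem for a zero coefficient. Section~\ref{sec2} states the problem and Section~\ref{sec3} contains the proofs. In Section~\ref{sec4} we indicate which ingredients are classical.

\section{The $T$-optimal design problem}\label{sec2}

Let $n\ge2$, and suppose that uncorrelated observations $y=\eta(x)+\varepsilon$, with centered errors of equal variance, can be taken at points $x\in[-1,1]$. The two candidates for $\eta$ are
\begin{equation}\label{models}
\eta_1(x,\theta_1)=\sum_{j=0}^{n}\theta_{1,j}x^j
\qquad\text{and}\qquad
\eta_2(x,\theta_2)=\sum_{j=0}^{n-2}\theta_{2,j}x^j ,
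\end{equation}
where $\theta_1$ is fixed and $\theta_{1,n}\ne0$. A design $\xi$ is a finitely supported probability measure on $[-1,1]$. It is $T$-optimal if it maximizes
\[
\min_{\theta_2\in\mathbb{R}^{n-1}}\int\bigl(\eta_1(x,\theta_1)-\eta_2(x,\theta_2)\bigr)^2\,d\xi(x).
\]
Put $b=\theta_{1,n-1}/\theta_{1,n}$, and let $\Pol$ be the space of real polynomials of degree at most $n-2$. Up to the factor $\theta_{1,n}^2$, the criterion equals
\begin{equation}\label{crit}
\Delta_b(\xi)=\min_{p\in\Pol}\int\bigl(x^n+bx^{n-1}-p(x)\bigr)^2\,d\xi(x).
\end{equation}

We write $T_n$ for the Chebyshev polynomial, defined by $T_n(\cos\varphi)=\cos n\varphi$, and use three of its elementary properties. The recurrence $T_{k+1}=2xT_k-T_{k-1}$ gives $T_n(x)-2^{n-1}x^n\in\Pol$. On $[-1,1]$ we have $T_n^2\le1$, with equality exactly at the points
\[
x_i=-\cos(i\pi/n),\qquad i=0,\dots,n.
\]
Finally, differentiating the defining identity twice gives
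\begin{equation}\label{ode}
(1-x^2)T_n''(x)-xT_n'(x)+n^2T_n(x)=0 .
\end{equation}

\section{All $T$-optimal designs for small $|b|$}\label{sec3}

The range of $b$ to be considered is
\begin{equation}\label{range}
|b|\le n\tan^2\Bigl(\frac{\pi}{2n}\Bigr)=n\,\frac{1+x_1}{1-x_1}.
\end{equation}
With $\delta_x$ denoting the unit mass at $x$, define
\begin{equation}\label{xi}
\xi_1=\frac1n\Bigl(\delta_{1}+\sum_{i=1}^{n-1}(1+x_i)\,\delta_{x_i}\Bigr),\qquad
\xi_2=\frac1n\Bigl(\delta_{-1}+\sum_{i=1}^{n-1}(1-x_i)\,\delta_{x_i}\Bigr).
\end{equation}
Since $x_{n-i}=-x_i$, these measures have total mass one and are mirror images of each other. In trigonometric form, the weights of $\xi_1$ at $x_1,\dots,x_n$ are
\begin{equation}\label{weights}
\omega_i^*=\frac2n\sin^2\Bigl(\frac{i\pi}{2n}\Bigr),\quad i=1,\dots,n-1,\qquad \omega_n^*=\frac1n .
\end{equation}
The two results below are Theorems 3.1 and 3.2 of \citet{DMS12}. We begin with the case of Atkinson's conjecture.

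\begin{theorem}\label{thm1}
Let $b=0$. The $T$-optimal designs for the models \eqref{models} are exactly the designs $(1-\alpha)\xi_1+\alpha\xi_2$ with $\alpha\in[0,1]$. The optimal value of $\Delta_0$ is $4^{1-n}$.
\end{theorem}

\begin{proof}
Every design $\xi$ satisfies
\begin{equation}\label{bound}
4^{n-1}\Delta_0(\xi)=\min_{p\in\Pol}\int(T_n-p)^2\,d\xi\le\int T_n^2\,d\xi\le1 .
\end{equation}
It suffices to show that equality holds throughout precisely for the stated designs. The second inequality is an equality if and only if $\xi=\sum_{i=0}^n\omega_i\delta_{x_i}$, so let $\xi$ have this form. By the normal equations of least squares, the first is an equality if and only if
\begin{equation}\label{orth}
\int T_n\,p\,d\xi=0\qquad\text{for all }p\in\Pol .
\end{equation}

The derivative $T_n'$ vanishes at the interior extremal points $x_1,\dots,x_{n-1}$. Multiplying \eqref{ode} by $T_n$ and evaluating at these points and at $\pm1$, we get
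\begin{equation}\label{values}
(T_nT_n'')(x_i)=-\frac{n^2}{1-x_i^2}\quad(0<i<n),\qquad (T_nT_n')(\pm1)=\pm n^2 .
\end{equation}
For $0<i<n$, the polynomial
\[
p_i(x)=\frac{T_n'(x)}{x-x_i}\in\Pol
\]
takes the value $T_n''(x_i)\neq0$ at $x_i$ and vanishes at the other interior extremal points. Hence $p_1,\dots,p_{n-1}$ form a basis of $\Pol$. Moreover, only the points $-1$, $x_i$ and $1$ contribute to the integral of $T_np_i$, and \eqref{values} gives
\[
\int T_n\,p_i\,d\xi=n^2\Bigl(\frac{\omega_0}{1+x_i}-\frac{\omega_i}{1-x_i^2}+\frac{\omega_n}{1-x_i}\Bigr).
\]
Therefore \eqref{orth} is equivalent to
\begin{equation}\label{key}
\omega_i=(1+x_i)\,\omega_n+(1-x_i)\,\omega_0,\qquad i=1,\dots,n-1 .
\end{equation}
By \eqref{xi}, this says that $\xi=n\omega_n\,\xi_1+n\omega_0\,\xi_2$. The probability measures of this form are exactly the convex combinations of $\xi_1$ and $\xi_2$.
\end{proof}

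Among these designs, only $\xi_1$ has no mass at $-1$. This is the reason why the optimal design becomes unique as soon as $b\ne0$.

\begin{theorem}\label{thm2}
Let $b\ne0$ satisfy \eqref{range}. Then the models \eqref{models} have exactly one $T$-optimal design. For $b>0$ it puts the weights $\omega_i^*$ of \eqref{weights} at the points
\[
t_i^*(b)=-\Bigl(1+\frac{|b|}{n}\Bigr)\cos\Bigl(\frac{i\pi}{n}\Bigr)-\frac{|b|}{n},\qquad i=1,\dots,n,
\]
and for $b<0$ it puts the weights $\omega_i^*$ at the points $-t_i^*(b)$.
\end{theorem}

\begin{proof}
The reflection $x\mapsto-x$ replaces $b$ by $-b$ in \eqref{crit}, so we may assume $b>0$. The substitution
\[
x=\Bigl(1+\frac bn\Bigr)u-\frac bn
\]
sends $x_i$ to $t_i^*(b)$ and maps $[c,1]$ onto $[-1,1]$, where $c=(b-n)/(b+n)>-1$. It thus identifies the designs $\xi$ on $[-1,1]$ with the designs $\nu$ supported in $[c,1]$. It maps $\Pol$ onto itself, and it turns $x^n+bx^{n-1}$ into $(1+b/n)^nu^n$ plus an element of $\Pol$, because the terms in $u^{n-1}$ cancel. Consequently,
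\begin{equation}\label{transfer}
\Delta_b(\xi)=\Bigl(1+\frac bn\Bigr)^{2n}\Delta_0(\nu).
\end{equation}
Condition \eqref{range} is equivalent to $c\le x_1$. Hence exactly one of the maximizers of $\Delta_0$ in Theorem~\ref{thm1} is supported in $[c,1]$, namely $\xi_1$. By \eqref{transfer}, its image is the unique maximizer of $\Delta_b$.
\end{proof}

\begin{example}
For a linear and a cubic model we have $n=3$, and the points $x_i$ are $-1,-\frac12,\frac12,1$. If $b=0$, then \eqref{key} and the normalization give
\[
\omega_1=\tfrac32\omega_0+\tfrac12\omega_3,\qquad
\omega_2=\tfrac12\omega_0+\tfrac32\omega_3,\qquad
\omega_0+\omega_3=\tfrac13 ,
\]
which is the family in Example 2.3 of \citet{DT09}. If $0<b\le1$, only the member with $\omega_0=0$ remains. Its image has weights $\frac16,\frac12,\frac13$ at the points $-\frac{1+b}{2},\frac{3-b}{6},1$.
\end{example}

\section{Concluding remarks}\label{sec4}

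The tools used above are classical. Bounding a design criterion by a uniform norm, as in \eqref{bound}, goes back to \citet{KW59}. The conditions for equality are the optimality conditions of \citet{AF75} and \citet{DT09}, on which \citet{DMS12} also rely. Here the general theorems are not needed, since the bound is seen to be attained. Isolating a weight by integrating a Lagrange polynomial is the usual device in Gaussian quadrature [see \citet{S75}], and Lagrange polynomials are also standard in the theory of $c$-optimal designs [see \citet{S68} or \citet{DMS19}]. The substitution in the proof of Theorem~\ref{thm2} comes from the elementary case of Zolotarev's approximation problem [see \citet{A56}], and \citet{DMS12} use it to write down their extremal polynomial.

The simplification lies in how these tools are applied. Interpolating at the $n-1$ interior points alone leaves the two boundary weights as free parameters. The single equivalence \eqref{key} then produces the weights, proves their optimality and shows that there are no others, so it replaces both the trigonometric summations and the rank argument. Applying the substitution to the whole design problem removes the second approximation problem, the second system of equations and the determinant argument.

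This approach also explains the critical value. Identity \eqref{transfer} holds for every $b>0$, and so
\[
\Delta_b(\xi)\le4^{1-n}\Bigl(1+\frac{|b|}{n}\Bigr)^{2n}
\]
for all real $b$ and all designs $\xi$. Every design in Theorem~\ref{thm1} has positive mass at $x_1$. The bound is therefore attained if and only if $x_1$ lies in the shortened interval, that is, if and only if \eqref{range} holds. For larger $|b|$, a numerical procedure is given in Section~4 of \citet{DMS12}.

\end{document}
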